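\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bw}{\mathbf{w}}

\title{Permuting eigenmodes with one moving Dirac potential\\ in eleven linear steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castro and Duca approximately permute the first $M$ eigenmodes of the Schr\"odinger equation on $(0,1)$ by means of $M-1$ moving Dirac potentials, in a number of steps which depends on the permutation. We ask how far these two numbers can be reduced, a step being a time interval on which the strength and the positions are affine. We prove that one potential and eleven steps, with arbitrarily small slopes, approximate every permutation, and even every unitary transformation, of any finite number of modes. In this result, the duration and the strength are unrestricted, and the potential comes close to the endpoints. If the duration, the strength and the slopes are bounded by a power of $M$, then almost all permutations require $Jr\geq cM$, where $J$ counts the potentials and $r$ the steps. This order is attained, for a large enough power, with $J=1$ and $r\leq 4M$.
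\end{abstract}

\section{Introduction}

The subject of this work is the control system
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
i\dd_t\psi=-\dd^2_{xx}\psi+\eta(t)\sum_{j=1}^J\delta_{x=a_j(t)}\psi, & x\in(0,1),\ t\in(0,T),\\
\psi(t,0)=\psi(t,1)=0.
\end{array}\right.
\end{equation}
We denote by $\Gamma_s^t$ its propagator, and we set $\Gamma=\Gamma_0^T$. The free eigenmodes and eigenvalues are $w_n=\sqrt2\sin(n\pi x)$ and $\nu_n=n^2\pi^2$. A control \emph{realizes} a permutation $\sigma$ of $\{1,\dots,M\}$ \emph{within} $\varepsilon$ if
$$\min_{|\alpha|=1}\|\Gamma w_k-\alpha w_{\sigma(k)}\|_{L^2}\leq\varepsilon,\qquad k=1,\dots,M.$$

Castro and Duca \cite[Theorem 3.1]{CD} realize any $\sigma$ with $J=M-1$. The potentials are raised, displaced by slow and fast motions in turn, and lowered. The number of these operations grows with the complexity of $\sigma$. Our aim is to find out how many potentials and operations are really needed.

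\medskip

We call \emph{control with $r$ steps} a continuous map
$$(\eta,a_1,\dots,a_J):[0,T]\to[0,\infty)\times[0,1]^J$$
which is affine on each interval of a subdivision of $[0,T]$ into $r$ intervals. Its \emph{size} is the largest of $2$, $T$, $\max\eta$ and the absolute values of the slopes. It is \emph{$\kappa$-admissible} if these absolute values are at most $\kappa$, the $a_j$ stay in $(0,1)$, and $\eta(0)=\eta(T)=0$. The answer to our question depends on the size that one accepts.
\begin{itemize}
\item \emph{Unrestricted size} (Theorem \ref{th_eleven}). For every $\kappa>0$, the propagators of the $\kappa$-admissible controls with one potential and eleven steps are strongly dense in the unitary group of $L^2(0,1)$.
\item \emph{Size polynomial in $M$} (Theorem \ref{th_poly}). Almost all permutations require $Jr\geq cM$, even within $1/2$, where $c>0$ depends on the degree. Conversely, one potential and $4M$ steps realize every permutation, with size polynomial in $M$, $1/\varepsilon$ and $1/\kappa$.
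\end{itemize}
In particular, a strategy with boundedly many steps and polynomial size needs a number of potentials proportional to $M$, as in \cite{CD}.

\medskip

Let us describe the mechanism behind the first result. A potential of large strength $\eta$ travels from $x=1$ to $x=0$ at a small constant speed $v$. At first, it compresses the $m$-th mode like a piston. Just before it reaches $x=0$, the wave number becomes of order $\eta^{2/3}$ and the state leaks through it. The part emitted at a time $s$ before the arrival has velocity $2m\pi/(vs)$. Hence it travels the distance $2m\pi/v$, whatever $s$ is, and the whole state refocuses at one point. This point depends on $m$, while the profile does not. In the basis $(w_n)$, the crossing therefore acts as a Fourier transform with a fixed envelope (Theorem \ref{th_cross}). Proving this is the main difficulty of the work.

Between two crossings, we park the potential next to an endpoint and change its strength slowly. The duration of this ramp is a single number, but it sets the phases of arbitrarily many modes. Six ramps and five crossings are then enough to approximate any unitary operator.

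\medskip
{\noindent\bf\underline{Some bibliography}}
\smallskip

Changing the rank of a mode by inserting, moving and removing a wall was proposed in \cite{KMT,Tu}. Duca, Joly and Turaev \cite{DJT} gave a dynamical proof for smooth walls, and obtained all permutations with several of them. Their method is the one adapted to \eqref{eq} in \cite{CD}. The upper bound of Theorem \ref{th_poly} is a quantitative iteration of the same cycle.

Approximate controllability of several states at once is known for large classes of bilinear systems \cite{BCCS}, and for rank-one controls \cite{Lo}. A fixed Dirac potential of variable strength is treated in \cite{BLP}, where approximate controllability is proved on the subspace on which the potential acts. Exact controllability results with singular potentials on the circle are obtained in \cite{BDR}. These results do not bound the number of pieces of the control independently of the target and of the accuracy. To our knowledge, no such bound was known for \eqref{eq}.

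In optics, unitary matrices of order $M$ are factorized into $O(M)$ diagonal matrices and Fourier transforms \cite{LLM,GQ}. Nehoran, Slote and Yuen \cite{NSY} showed that quantum circuits of constant depth, with fan-out gates and a large auxiliary space, implement every unitary. We borrow from this line of work (see also \cite{YZZ}) the principle of encoding the states so that the target becomes a change of variables. Our encoding uses a central limit argument in the style of Salem and Zygmund \cite{SZ}. The change of variables uses the stationary phase method of beam shaping \cite{Br}. The solutions in a uniformly moving box are those of Doescher and Rice \cite{DR}.

\medskip
{\noindent\bf\underline{Scheme of the work}}
\smallskip

Section \ref{sec_well} defines the flow and estimates its dependence on the control. Section \ref{sec_cross} computes the effect of one crossing. The eleven steps are assembled in Section \ref{sec_eleven}. Section \ref{sec_poly} deals with controls of polynomial size, and Section \ref{sec_com} lists the limitations of the results.

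\section{Well-posedness}\label{sec_well}

We need to let the potentials touch the endpoints and each other, and we need estimates which are polynomial in the size. We therefore construct the flow from the Galerkin scheme of \cite{CD}.

We write $\|\cdot\|$ for the $L^2$ norm, $X_N$ for the span of $w_1,\dots,w_N$, and $P^N$ for the orthogonal projection on $X_N$. Let $H_t$ be the self-adjoint operator of the form $\|u'\|^2+\eta(t)\sum_j|u(a_j(t))|^2$ on $H^1_0$. When $J=1$ and $0<a<1$, its domain consists of the $u\in H^1_0$ which are $H^2$ on both sides of $a$ and satisfy
$$[u']:=u'(a^+)-u'(a^-)=\eta\, u(a).$$
The Galerkin solution $\psi_N=\sum_{n\leq N}c_nw_n$ starts from $P^N\psi^0$ and solves
$$ic'=(\Lambda+V)c,\qquad \Lambda=\operatorname{diag}(\nu_n),\qquad V_{nm}=\eta\sum_jw_n(a_j)w_m(a_j).$$
In this section, $C$ denotes absolute constants.

\begin{theorem}\label{th_well}
For every control with finitely many steps, the Galerkin propagators converge strongly, as $N\to\infty$ along the powers of $2$, to a unitary propagator $\Gamma_s^t$.

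Consider two controls with $J$ potentials and $r$ steps. Assume that the durations of corresponding steps, and the values at corresponding nodes, differ by at most $d\leq1$. Let $\psi^0\in H^1_0$ with $\|\psi^0\|=1$, and let $L$ bound $J$, $r$, the two sizes and $\|\dd_x\psi^0\|$. Then the final propagators satisfy
\begin{equation}\label{stab}
\|\Gamma\psi^0-\widetilde\Gamma\psi^0\|\leq L^Cd^{1/11}.
\end{equation}
\end{theorem}

\begin{proof}
{\bf 1) Energy bound.} Set $Y^2=\sum n^2|c_n|^2$ and $\ell=\log(2N)$. We have $\|c\|_{\ell^2}\leq1$, and hence $\|c\|_{\ell^1}^2\leq CY$. The energy $E=\la(\Lambda+V)c,c\ra$ is continuous, with $Y^2\leq E$ and $E(0)\leq L^C$. On each step,
$$E'=\la V'c,c\ra,\qquad|\dd_t^lV_{nm}|\leq L^C(n+m)^l\quad(l=0,1,2).$$
Define $W_{nm}=V'_{nm}/(i(\nu_n-\nu_m))$ for $n\neq m$, and $W_{nn}=0$. Since $i[\Lambda,W]=V'-\operatorname{diag}V'$, we get
\begin{equation}\label{nf}
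\frac{d}{dt}\big(E-\la Wc,c\ra\big)=\big\la(\operatorname{diag}V'-W'-i[V,W])c,c\big\ra .
\end{equation}
Now $|W_{nm}|\leq L^C/|n-m|$ and $|W'_{nm}|\leq L^C(n+m)/|n-m|$. By Young's inequality, $W$ has norm at most $L^C\ell$ on $\ell^1$ and on $\ell^2$, and $|\la W'c,c\ra|\leq L^C\ell Y$. Moreover,
$$|\la[V,W]c,c\ra|\leq L^C\|Wc\|_{\ell^1}\|c\|_{\ell^1}\leq L^C\ell Y,$$
and the diagonal term is at most $L^CY$. We integrate \eqref{nf} and add over the steps. This gives $\max Y^2\leq L^C\ell(1+\max Y)$, so that $Y\leq L^C\ell$.

\smallskip\noindent
{\bf 2) Convergence.} The two Galerkin equations yield
$$\Big|\frac{d}{dt}\la\psi_{2N},\psi_N\ra\Big|\leq J\eta\,\|(I-P^N)\psi_{2N}\|_{L^\infty}\|\psi_N\|_{L^\infty}\leq L^C\ell^2N^{-1/2}.$$
The norms are conserved and the initial data differ by at most $L/N$. Thus $\|\psi_{2N}-\psi_N\|\leq L^CN^{-1/5}$, and $\psi_N$ converges at this rate, uniformly in time. The argument applies from any initial time and in both directions. By density, the Galerkin propagators and their inverses converge strongly, so the limit is unitary.

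\smallskip\noindent
{\bf 3) Stability.} Rescale each step to unit duration. The matrices of the two Galerkin systems then differ by at most $L^CN^2d$ in norm. Hence the left side of \eqref{stab} is at most $L^C(N^{-1/5}+N^2d)$. We choose $N$ of order $d^{-5/11}$.
\end{proof}

\begin{lemma}\label{le_comp}
Let $f\in C^1([t_1,t_2];L^2)$ satisfy $f(t)\in D(H_t)$, with $H_tf(t)$ bounded in $L^2$. Then
$$\|\Gamma_{t_1}^{t_2}f(t_1)-f(t_2)\|\leq\int_{t_1}^{t_2}\|i\dd_tf-H_tf\|\,dt.$$
\end{lemma}

\begin{proof}
For a Galerkin solution with datum in $H^1_0$ at time $t_2$,
$$\frac d{dt}\la f,\psi_N\ra=\la\dd_tf+iH_tf,\psi_N\ra-i\eta\sum_j\big((I-P^N)f\big)(a_j)\,\overline{\psi_N(a_j)}.$$
As $f$ is bounded in $H^1_0$, the last sum is $O(\ell N^{-1/2})$. We integrate, let $N\to\infty$ and take the supremum over the data of norm one.
\end{proof}

In particular, $\Gamma_s^t$ coincides with the flow of \cite{CD} on every step where the positions are distinct and interior.

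\section{A single crossing of the interval}\label{sec_cross}

Let $S(\eta,v)$ be the propagator of one potential with constant strength $\eta$ and position $a(t)=-vt$, from $t=-1/v$ to $t=0$. We set
$$\rho(y)=\sqrt3\,y\,e^{-y^3/2},\qquad\rho_N(n)=N^{-1/2}\rho(n/N)\quad(N>0),$$
so that $\int_0^\infty\rho^2=1$.

\begin{theorem}\label{th_cross}
Fix $K\in\N^*$ and $v\in(0,1]$ such that $2\pi m/v\notin\Z$ for $m=1,\dots,K$. Define $N$ by $N^3=3v\eta^2/(4\pi^3)$. There exist numbers $\gamma_m$ and $\zeta_n(\eta)$ of modulus one such that, for $m\leq K$,
$$\lim_{\eta\to\infty}\Big\|S(\eta,v)\big(e^{-ivx^2/4}w_m\big)-\gamma_m\sum_{n\geq1}\zeta_n(\eta)\rho_N(n)e^{-2\pi^2imn/v}w_n\Big\|=0.$$
\end{theorem}

We construct an approximate solution from the plane waves $E_k(t,x)=e^{i(kx-k^2t)}$. The constants of this section may depend on $v$ and $K$, but not on $\eta$.

\subsection{Oscillatory integrals}

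Let $h=\eta^{1/5}$ and $\beta(k)=i(2k+v)/\eta$. A \emph{symbol} is a family of smooth functions $F=F_\eta$, supported in $[-2h-C,\,2\eta^{3/4}+C]$, such that $|F^{(l)}|\leq C_lh^{-l}$ for all $l\geq0$. On this interval, $|\beta|\leq C\eta^{-1/4}$. If $F$ is a symbol, then so are $h\beta F$ and $h(F(\cdot+v)-F)$.

\begin{lemma}\label{le_osc}
Let $F$ be a symbol.
\begin{enumerate}
\item[(a)] Let $t\leq0$ and $|y|\geq y_0>0$. Assume that $t=0$, or that $k\operatorname{sgn}y\geq h/2$ on the support of $F$. Then, for all $l,n\geq0$,
$$\Big|\int k^lF(k)E_k(t,y)\,dk\Big|\leq C_{l,n,y_0}\,\eta^{-n}|y|^{-2}.$$
\item[(b)] Fix $t<0$. If $F$ tends locally uniformly to a constant $F_\infty$ as $\eta\to\infty$, then, locally uniformly in $y$,
$$\int F(k)E_k(t,y)\,dk\longrightarrow F_\infty\sqrt{\pi/|t|}\;e^{i\pi/4}e^{-iy^2/(4|t|)}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
The phase is $\varphi(k)=ky+k^2|t|$. In case (a), we have $|\varphi'|=|y|+2|kt|$ on the support, and $|\dd_k^n(1/\varphi')|\leq C_n|y|^{-1}h^{-n}$. Each integration by parts gains a factor $(h|y|)^{-1}$.

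In case (b), take $k_0$ large. One integration by parts bounds the contribution of $|k|\geq k_0$ by $C(k_0^{-1}+h^{-1}\log\eta)$. We let $\eta\to\infty$ and then $k_0\to\infty$, which leaves a Fresnel integral.
\end{proof}

\subsection{Proof of Theorem \ref{th_cross}}

{\bf 1) The ansatz.} Fix $m\leq K$ and set
$$\xi=2\pi m/v,\qquad\xi_j=\xi-2j,\qquad z_j=e^{-iv\xi_j}=e^{2ijv}.$$
As $\xi\notin\Z$, there is an integer $q\geq1$ with $0<|\xi_q|<1$. We have $z_j\neq1$ for $1\leq j\leq q$. Indeed, $z_j=1$ means that $2j=2\pi m'/v$ for an integer $m'\geq1$. Then $2j<\xi+1$ forces $m'\leq m$, against the hypothesis.

With $B_{-1}=0$ and symbols $A_j,B_j$ to be chosen, consider
\begin{align*}
\psi_-&=\sum_{j=0}^q\int e^{-ik\xi_j}A_j(k)\,(E_k-E_{-k})\,dk,\\
\psi_+&=\sum_{j=0}^q\int e^{-ik\xi_j}\big(B_j(k)E_k-B_{j-1}(k)E_{-k}\big)\,dk.
\end{align*}
These are free solutions, to be used on the left and on the right of the potential. The index $j$ counts the reflections at $x=1$. Note that $\psi_-(t,0)=0$.

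On the line $x=-vt$ we have $E_{-k-v}=E_k$. Put $\widetilde A_j=z_jA_j(\cdot+v)$ and $\widetilde B_j=z_jB_{j-1}(\cdot+v)$. On that line, each of the functions $\psi_-$, $\psi_+$, $\dd_x\psi_-$, $\dd_x\psi_+$ has the form $\sum_j\int e^{-ik\xi_j}F_jE_k\,dk$. The amplitudes $F_j$ are, respectively,
$$A_j-\widetilde A_j,\quad B_j-\widetilde B_j,\quad ikA_j+i(k+v)\widetilde A_j,\quad ikB_j+i(k+v)\widetilde B_j.$$
Given $A_j$ and $B_{j-1}$, we define $B_j$ and a defect $\mathcal E_j$ by
\begin{equation}\label{rec}
B_j=\widetilde B_j+\beta(\widetilde B_j-\widetilde A_j),\qquad
\mathcal E_j=A_j-(1-\beta)\widetilde A_j-\beta\widetilde B_j.
\end{equation}
Then $B_j-A_j=\widetilde B_j-\widetilde A_j-\mathcal E_j$. It follows that the errors in the transmission conditions,
$$g_0(t)=(\psi_+-\psi_-)(t,a(t)),\qquad g_1(t)=(\dd_x\psi_+-\dd_x\psi_--\eta\psi_-)(t,a(t)),$$
have amplitudes $-\mathcal E_j$ and $-(\eta+ik)\mathcal E_j$.

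\medskip\noindent
{\bf 2) The leaking mode.} Let $p_l$ be the real polynomial of degree $l+1$ such that $p_l(0)=0$ and $p_l(k+v)-p_l(k)=(2k+v)^l$. Set
$$\Theta=\sum_{l=1}^{15}\frac{i^l}{l\,\eta^l}\,p_l.$$
For $|k|\leq3\eta^{3/4}$, we have $|\Theta^{(n)}|\leq C_nh^{-n}$ for all $n\geq1$, and
\begin{equation}\label{theta}
\begin{split}
\Theta(k+v)-\Theta(k)&=-\log(1-\beta(k))+O(\eta^{-4}),\\
\operatorname{Re}\Theta(k)&=-\frac{2k^3}{3v\eta^2}+O(\eta^{-1/4}).
\end{split}
\end{equation}
Take a smooth $\chi:\R\to[0,1]$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Define the symbol
$$A_0(k)=\chi(k/h)\,\chi(-k/\eta^{3/4})\,e^{\Theta(k)}.$$
It tends to $1$ locally uniformly. Where the second cutoff varies, $|e^\Theta|\leq Ce^{-c\eta^{1/4}}$. Therefore
\begin{equation}\label{def0}
\mathcal E_0(k)=\big(\chi(k/h)-\chi((k+v)/h)\big)e^{\Theta(k)}+O(\eta^{-4}),
\end{equation}
and the first term is a symbol supported in $k\leq-h$.

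The function $B_0=-\beta A_0(\cdot+v)$ does not depend on $m$. By \eqref{theta}, it is bounded in $L^2(\R)$. Dominated convergence in the variable $n/N$ gives
\begin{equation}\label{env}
\sum_{n\geq1}\Big|\sqrt{\pi/v}\,|B_0(n\pi)|-\rho_N(n)\Big|^2\to0,\qquad\sum_{n\leq0}|B_0(n\pi)|^2=O(h^3\eta^{-2}).
\end{equation}

\medskip\noindent
{\bf 3) The returning waves.} Let $\mathcal KF=(1-\beta)F(\cdot+v)-F$. The operator $h\mathcal K$ preserves symbols, and $\mathcal E_j=(1-z_j-z_j\mathcal K)A_j-\beta\widetilde B_j$. For $j=1,\dots,q$ in turn, we choose
$$A_j=\frac1{1-z_j}\sum_{l=0}^{19}\Big(\frac{z_j\mathcal K}{1-z_j}\Big)^l(\beta\widetilde B_j).$$
Then $\mathcal E_j=O(h^{-20})=O(\eta^{-4})$. By induction, for $1\leq j\leq q$,
\begin{equation}\label{small}
|B_0|+|A_j|+|B_j|\leq C\,\frac{1+|k|}{\eta},\qquad\|A_j\|_{L^2(\R)}+\|B_j-\widetilde B_j\|_{L^2(\R)}\leq C\eta^{-1/4}.
\end{equation}

\medskip\noindent
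{\bf 4) Boundary errors.} The terms $O(\eta^{-4})$ in the defects contribute $O(\eta^{1+3/2+3/4-4})$ to the $C^1$ norms of $g_0$ and $g_1$. The first term of \eqref{def0} is handled by Lemma \ref{le_osc}(a), with $y=a(t)-\xi\leq-1$. Thus $g_0,g_1\to0$ in $C^1([-1/v,0])$.

At $x=1$, the sum defining $\psi_+$ telescopes:
$$\psi_+(t,1)=\int B_q(k)E_k(t,1-\xi_q)\,dk,\qquad 1-\xi_q>0.$$
We split $B_q$ with the cutoff $\chi(-k/h)$. Lemma \ref{le_osc}(a) applies to the part supported in $k\geq h$. By \eqref{small}, the other part contributes $O(h^4/\eta)$ to the $C^1$ norm. Hence $g_2=\psi_+(\cdot,1)-g_0-(1-a)g_1$ also tends to $0$ in $C^1$.

Fix $t_0\in(-1/v,0)$ and a smooth function $\vartheta$ which vanishes on $[0,a(t_0)]$, with $\vartheta(1)=1$. For $t\in[t_0,0]$, put
$$f=\begin{cases}\psi_-,&x<a(t),\\ \psi_+-g_0-(x-a)g_1-\vartheta g_2,&x>a(t).\end{cases}$$
This function satisfies the Dirichlet and transmission conditions exactly. It is continuous and piecewise smooth, hence $C^1$ with values in $L^2$. Its residual $i\dd_tf-H_tf$ only involves the $g_i$ and their first derivatives, so it tends to $0$ uniformly. By Lemma \ref{le_comp},
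$$\Gamma_{t_0}^0f(t_0)=\psi_+(0,\cdot)+o(1)\quad\text{in }L^2(0,1).$$

\medskip\noindent
{\bf 5) The initial state.} Lemma \ref{le_osc}(b) and \eqref{small} give $f(t_0)\to\sqrt{2\pi v}\,e^{3i\pi/4}u(t_0)$ in $L^2$, where
$$u(t,x)=\sqrt{\frac2{a(t)}}\;e^{-i(x^2+\xi^2)/(4|t|)}\sin\Big(\frac{m\pi x}{a(t)}\Big)\mathbf 1_{x<a(t)}.$$
As $t_0\to-1/v$, the function $u(t_0)$ tends to $u(-1/v)=e^{-iv\xi^2/4}e^{-ivx^2/4}w_m$.

Moreover, $\Gamma_{-1/v}^{t_0}\to I$ strongly, uniformly in $\eta$. Indeed, let $\varphi\in C_c^\infty(0,1)$. As long as the potential has not reached the support of $\varphi$, Lemma \ref{le_comp} gives $\|\Gamma_{-1/v}^{t_0}\varphi-\varphi\|\leq(t_0+1/v)\|\varphi''\|$. Since $\psi_+$ does not depend on $t_0$, we conclude that
\begin{equation}\label{final}
\sqrt{2\pi v}\,e^{3i\pi/4}\,S(\eta,v)\,u(-1/v)=\psi_+(0,\cdot)+o(1).
\end{equation}

\medskip\noindent
{\bf 6) The final state.} Set $b_j(y)=\int B_j(k)e^{iky}dk$, so that
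$$\psi_+(0,x)=\sum_{j=0}^q\big(b_j(x-\xi_j)-b_{j-1}(-x-\xi_j)\big).$$
The $b_j$ are bounded in $L^2(\R)$ and, by Lemma \ref{le_osc}(a), they concentrate at $y=0$. From \eqref{small} we get, in $L^2(\R)$ and for $j\geq1$,
$$b_j=z_je^{-ivy}b_{j-1}+o(1)=z_jb_{j-1}+o(1).$$
Only one term of $\psi_+(0,\cdot)$ concentrates in $[0,1]$, and it does so at $x=|\xi_q|$. Up to $o(1)$ and to a fixed factor of modulus one, $\psi_+(0,x)$ is therefore equal to
$$\sum_{j\in\Z}\big(b_0(x-\xi_j)-b_0(-x-\xi_j)\big)=2\pi i\sum_{n\in\Z}B_0(n\pi)e^{-in\pi\xi}\sin(n\pi x).$$
The added terms are negligible by Lemma \ref{le_osc}(a), and the identity is Poisson's formula. The theorem follows from \eqref{env} and \eqref{final}, with $\zeta_n(\eta)$ the phase of $B_0(n\pi)$. \qed

\subsection{Matrix formulation}

We identify $L^2(0,1)$ with $\ell^2(\N^*)$ through the basis $(w_n)$. Let $\T=\R/\Z$ and $e(\theta)=e^{2\pi i\theta}$, and define
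$$\hat c(\theta)=\sum_{m\geq1}c(m)e(m\theta),\qquad(F_{N,\alpha}c)(n)=\rho_N(n)\,\hat c(n\alpha).$$
Fix $\kappa>0$. Let $\mathcal G$ be the set of the operators $DS(\eta,v)D'$, where $\eta>0$, $0<v\leq\kappa$, and $D,D'$ are diagonal unitary operators.

The Galerkin matrices are real and symmetric. Hence the crossing from $0$ to $1$ has as propagator the transpose $S(\eta,v)^{\mathsf T}$. This propagator is also the conjugate of $S(\eta,v)$ by the reflection $x\mapsto1-x$, which is diagonal. Thus $\mathcal G$ is stable under transposition.

\begin{corollary}\label{co_four}
Let $\epsilon>0$, $K\in\N^*$ and $\alpha\in\R$, with $2m\alpha\notin\Z$ for $m=1,\dots,K$. For every large enough $N$, there is $G\in\mathcal G$ such that $\|Gc-F_{N,\alpha}c\|\leq\epsilon\|c\|$ for all $c\in X_K$.
\end{corollary}

\begin{proof}
Choose $v\leq\min(1,\kappa,\epsilon)$ with $-\pi/v\equiv\alpha$ modulo $1$. We apply Theorem \ref{th_cross}, remove $\gamma_m$ and $\zeta_n$ with $D'$ and $D$, and use $|e^{-ivx^2/4}-1|\leq\epsilon/4$.
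\end{proof}

\section{Permutation of the eigenmodes in eleven steps}\label{sec_eleven}

We now prove the main result. Permutations correspond to $f_k=w_{\sigma(k)}$.

\begin{theorem}\label{th_eleven}
Let $f_1,\dots,f_M$ be orthonormal in $L^2(0,1)$ and let $\varepsilon,\kappa>0$. There is a $\kappa$-admissible control with one potential and eleven steps such that
$$\|\Gamma w_k-f_k\|\leq\varepsilon,\qquad k=1,\dots,M.$$
The position is constant during the six odd steps, and the strength is constant during the five even steps.
\end{theorem}

Besides Corollary \ref{co_four}, the proof has three ingredients:
\begin{enumerate}
\item slow ramps, which produce the diagonal factors of the elements of $\mathcal G$;
\item two particular choices of these factors;
\item the strategy which combines five elements of $\mathcal G$.
\end{enumerate}

\subsection{The adiabatic regime}

Fix $a\in(0,1)$. The Hamiltonian $H$ with one potential of strength $\eta\geq0$ at $a$ has simple eigenvalues $\lambda_n(\eta)$, because an eigenfunction is determined by its derivative at $0$. By the min-max principle, $\nu_n\leq\lambda_n(\eta)\leq\nu_{n+1}$. The form is affine in $\eta$. Hence the $\lambda_n(\eta)$ and the real normalized eigenfunctions $\phi_n(\eta)$, with $\phi_n(0)=w_n$, are analytic in $\eta$ \cite[Chapter VII, \S4]{Ka}.

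\begin{lemma}\label{le_adia}
Let $a$ be fixed, and let $\eta$ go linearly from $\eta_0$ to $\eta_1$ in time $\tau$. Let $\bar\lambda_n$ be the time average of $\lambda_n$. Let $g\in(0,1]$ be a lower bound for the distance from $\lambda_n$ to the other eigenvalues along the way. Then, with $C$ absolute,
$$\|\Gamma\phi_n(\eta_0)-e^{-i\tau\bar\lambda_n}\phi_n(\eta_1)\|\leq\frac1\tau\Big(\frac{2n(1+\eta_0+\eta_1)}{g}\Big)^C.$$
\end{lemma}

\begin{proof}
A dot denotes the derivative in $s=t/\tau$. Let $\Pi$ be the projection on $\phi_n$, let $Q=(H-\lambda_n)^{-1}(I-\Pi)$, and set $y=Q\dot\phi_n$. As $\dot\phi_n\perp\phi_n$, the function
$$f=e^{-i\tau\int_0^s\lambda_n}\big(\phi_n+i\tau^{-1}y\big)$$
has a residual of norm $\tau^{-2}\|\dot y\|$. By Lemma \ref{le_comp}, it suffices to bound $y$ and $\dot y$.

Since $H\geq-\dd_{xx}^2$, the operators $\Pi$ and $Q$ have norm at most $Cn^2/g$ from $H^{-1}$ to $H^1_0$. The operator $\dot H$ has norm at most $|\eta_1-\eta_0|$ from $H^1_0$ to $H^{-1}$. The bounds then follow from $\dot\lambda_n=\la\dot H\phi_n,\phi_n\ra$ and
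$$\dot\phi_n=-Q\dot H\phi_n,\qquad\dot Q=-Q(\dot H-\dot\lambda_n)Q+\Pi\dot HQ^2+Q^2\dot H\Pi.$$
\end{proof}

\begin{lemma}\label{le_five}
Every product of five elements of $\mathcal G$ is a strong limit of propagators of controls of the type described in Theorem \ref{th_eleven}.
\end{lemma}

\begin{proof}
After a change of the diagonal factors, the product reads $D_5S_5D_4\cdots D_1S_1D_0$. Here the $S_i$ are crossings in alternating directions, with strengths $\eta_i$ and speeds $v_i$.

Take $\delta>0$ small, with $\cos(2\pi\delta)$ transcendental. We replace $S_i$ by the motion between $\delta$ and $1-\delta$ with the same direction and speed, and with a strength $\eta_i'>0$ such that $|\eta_i'-\eta_i|\leq\delta$. By \eqref{stab}, its propagator tends strongly to $S_i$ as $\delta\to0$. We replace $D_i$ by a ramp from $\eta_i'$ to $\eta'_{i+1}$ at the current position, where $\eta_0'=\eta_6'=0$.

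At both positions, $\lambda_n'(0)=2\sin^2(n\pi\delta)$. This is a polynomial of degree $n$ in $\cos(2\pi\delta)$ with integer coefficients, so these numbers are rationally independent. For each ramp, a nontrivial integer combination of the $\bar\lambda_n$ is thus a nonconstant analytic function of $(\eta_1',\dots,\eta_5')$. We choose the $\eta_i'$ outside the zero sets of these countably many functions.

The $\bar\lambda_n$ of each ramp are now rationally independent. By Kronecker's theorem, there are arbitrarily large $\tau$ such that $e^{-i\tau\bar\lambda_n}$ is within $\delta$ of the $n$-th entry of $D_i$ for all $n\leq1/\delta$. We take $\tau$ so large that the slope is at most $\kappa$, and that the errors of Lemma \ref{le_adia} are at most $\delta$ for these $n$.

Finally, $|u(\delta)|^2\leq\delta\|u'\|^2$ on $H^1_0$, and likewise at $1-\delta$. Hence $\phi_n(\eta)\to w_n$ as $\delta\to0$, uniformly for bounded $\eta$, and the propagator of the ramp tends strongly to $D_i$. Products of unitary operators pass to strong limits.
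\end{proof}

\subsection{Two choices of phases}

We regard an $M$-tuple of states as an element of $\ell^2(\N^*;\C^M)$. Operators act on each component, so they commute with constant $M\times M$ matrices. The tuple $\bw=(w_1,\dots,w_M)$ has $\hat\bw(\theta)=(e(m\theta))_{m\leq M}$.

For $\alpha$ irrational and $\varphi\in C(\T)$, Weyl's equidistribution theorem and a summation by parts give
\begin{equation}\label{weyl}
\lim_{N\to\infty}\sum_{n\geq1}\rho_N(n)^2\varphi(n\alpha)=\int_\T\varphi.
\end{equation}

The \emph{law} of a function on $\T$ is the image of the Lebesgue measure. We denote by $\mathcal W$ the quadratic Wasserstein distance. Convergence for $\mathcal W$ is equivalent to weak convergence together with convergence of the second moments \cite[Theorem 7.12]{Vi}. Let $\mu$ be the Gaussian measure $\pi^{-M}e^{-|z|^2}dz$ on $\C^M$, which is invariant under unitary matrices.

\begin{lemma}\label{le_gauss}
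Let $\alpha$ be irrational. There are diagonal unitary operators $D_N$ such that, with $z_N=D_NF_{N,\alpha}\bw$, the law of $\hat z_N$ tends to $\mu$ for $\mathcal W$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Let the entries $d_n$ of $D_N$ be independent and uniform on the unit circle. For $\zeta\in\C^M$, set $b_n=\rho_N(n)\la\hat\bw(n\alpha),\zeta\ra$. Then $\max|b_n|\to0$, and $\sum|b_n|^2\to|\zeta|^2$ by \eqref{weyl}. The characteristic function of the law of $\hat z_N$ is
$$\Phi_N(\zeta)=\int_\T\exp\Big(i\operatorname{Re}\sum_nd_nb_ne(n\theta)\Big)d\theta.$$
For small $b$, we have $\mathbb E\,e^{i\operatorname{Re}(d_nb)}=\exp(-|b|^2/4+O(|b|^4))$. Hence $\mathbb E\,\Phi_N(\zeta)\to e^{-|\zeta|^2/4}$, and
$$\mathbb E|\Phi_N(\zeta)|^2=\int_\T\exp\Big(-\frac12\sum_n|b_n|^2(1-\cos2\pi n\theta)\Big)d\theta+o(1)\to e^{-|\zeta|^2/2}.$$
In the last limit, we used that $\sum|b_n|^2\cos(2\pi n\theta)\to0$ in $L^2(\T)$.

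By dominated convergence, the expectation of $\int|\Phi_N(\zeta)-e^{-|\zeta|^2/4}|^2d\mu(\zeta)$ tends to $0$. For each $N$, choose the $d_n$ so that this integral does not exceed its expectation. The second moments equal $M\sum\rho_N(n)^2$ and tend to $M$, which is the second moment of $\mu$. The laws are thus tight, and each limit point has characteristic function $e^{-|\zeta|^2/4}$, which is that of $\mu$.
\end{proof}

\begin{lemma}\label{le_flat}
Let $p\geq2$ be an integer, let $j,s\in\{0,\dots,p-1\}$, and set $I_s=[s/p,(s+1)/p)\subset\T$. There are numbers $d_n=d_n(N)$ of modulus one such that, as $N\to\infty$,
$$\Big|\sum_{n\geq1,\ n\equiv j\ (\mathrm{mod}\ p)}d_n\rho_N(n)e(n\theta)\Big|\longrightarrow\mathbf 1_{I_s}(p\theta)\quad\text{in }L^2(\T).$$
\end{lemma}

\begin{proof}
Let $L=N/p$, and let $\varphi$ be a primitive of $(s+1-e^{-y^3})/p$. Then $\varphi''=\rho^2/p$, and $\varphi'$ maps $(0,\infty)$ onto the interior of $I_s$. We call $y(\theta)$ its inverse. Take $d_{j+pl}=e(-L\varphi(l/L))$. By Parseval's identity, the sum equals $p^{-1/2}e(j\theta)g_L(p\theta)+o(1)$ in $L^2$, where
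$$g_L(\theta)=L^{-1/2}\sum_{l\geq1}\rho(l/L)\,e\big(l\theta-L\varphi(l/L)\big).$$
It remains to show that $|g_L|\to\sqrt p\,\mathbf 1_{I_s}$ in $L^2$.

Replace $\rho$ by $\omega\rho$ in $g_L$, with $\omega\in C_c^\infty(0,\infty)$ and $0\leq\omega\leq1$. Poisson's formula turns the sum into
$$\sum_{n\in\Z}\sqrt L\int(\omega\rho)(y)\,e\big(L(y(\theta-n)-\varphi(y))\big)\,dy.$$
Let $\theta\in(0,1)$. There is a stationary point only if $n=0$ and $\theta$ is interior to $I_s$. By stationary phase, the modulus of that term tends to
$$(\omega\rho/\sqrt{\varphi''})(y(\theta))=\sqrt p\,\omega(y(\theta)).$$
The other terms are $O(L^{-3/2}(1+|n|)^{-2})$. The squared $L^2$ norm of the sum tends to $\int\omega^2\rho^2$, which is the squared norm of the pointwise limit. So the moduli converge in $L^2$. We conclude by letting $\omega$ increase to $1$, using Parseval's identity again.
\end{proof}

\subsection{The control strategy}

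\begin{proof}[Proof of Theorem \ref{th_eleven}]
We approximate the $f_k$ by an orthonormal family in some $X_{M'}$ and complete it to a basis of $X_{M'}$. Thus we may assume that $(f_1,\dots,f_M)=U\bw$ for a unitary matrix $U$.

Fix $\epsilon\in(0,1)$ and an irrational $\alpha$. We write $y\approx y'$ when $\|y-y'\|\leq C\epsilon$, with $C$ depending only on $M$. By Lemma \ref{le_five}, it suffices to find $G_1,\dots,G_5\in\mathcal G$ with $G_5\cdots G_1\bw\approx U\bw$.

\smallskip\noindent
{\bf 1) Encoding.} Take $N_1$ large. Let $z$ be a truncation of the sequence $z_{N_1}$ of Lemma \ref{le_gauss} to the indices $n\leq K$, with $K$ large, and let $Z=\hat z$. Corollary \ref{co_four}, applied on $X_M$ with $\alpha$ and with $-\alpha$, gives $G_1,G_1'\in\mathcal G$ such that
$$G_1\bw\approx z,\qquad G_1'\bw\approx\bar z.$$
We may assume that the law of $Z$ is within $\epsilon$ of $\mu$. The same is then true of the law of $UZ$.

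The function $Z$ is continuous. So, as $p\to\infty$, the uniform measure on the $p$ points $Z(j/p)$ tends to the law of $Z$. Between two uniform measures on $p$ points, an optimal coupling is given by a permutation, by Birkhoff's theorem on doubly stochastic matrices. Hence there are an odd prime $p>K$ and a permutation $s$ of $\{0,\dots,p-1\}$ such that
\begin{equation}\label{match}
\frac1p\sum_{j=0}^{p-1}\big|Z(j/p)-UZ(s(j)/p)\big|^2\leq9\epsilon^2.
\end{equation}
We also take $p$ so large that $Z$ varies by at most $\epsilon$ on arcs of length $1/p$.

\smallskip\noindent
{\bf 2) Rearranging the values.} Corollary \ref{co_four} applies on $X_K$ with the parameter $1/p$. We have $(F_{N_2,1/p}z)(n)=\rho_{N_2}(n)Z(j/p)$ when $n\equiv j$ modulo $p$. On each class $j$, we multiply this sequence by the phases of Lemma \ref{le_flat} for the arc $I_{s(j)}$. For $N_2$ large, and after a truncation, we obtain $G_2\in\mathcal G$ and a finitely supported sequence $y$ such that
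$$G_2z\approx y,\qquad\hat y(\theta)\approx\lambda(\theta)\sum_jZ(j/p)\mathbf 1_{I_{s(j)}}(p\theta)\approx\lambda(\theta)\,UZ(p\theta)\quad\text{in }L^2(\T).$$
Here $\lambda$ is a measurable scalar function of modulus one, and the last relation comes from \eqref{match}.

\smallskip\noindent
{\bf 3) Removing the phase.} The function
$$\Delta(\theta)=\min_{|d|=1}|d\,\hat y(\theta)-UZ(p\theta)|^2$$
is continuous and $\int_\T\Delta\leq C\epsilon^2$. By \eqref{weyl}, $\sum\rho_{N_3}(n)^2\Delta(n\alpha)\leq C\epsilon^2$ for $N_3$ large. We multiply the $n$-th term of $F_{N_3,\alpha}y$ by a number $d$ which attains the minimum at $\theta=n\alpha$. By Corollary \ref{co_four}, there is then $G_3\in\mathcal G$ with
$$G_3y\approx\big(\rho_{N_3}(n)\,UZ(pn\alpha)\big)_{n\geq1}=UF_{N_3,p\alpha}z.$$

\smallskip\noindent
{\bf 4) Decoding.} If $N_3$ was taken large enough, Corollary \ref{co_four} also gives $G_2'\in\mathcal G$ with
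$$G_2'G_1'\bw\approx G_2'\bar z\approx F_{N_3,-p\alpha}\bar z=\overline{F_{N_3,p\alpha}z}.$$
The inverse of the complex conjugate of a unitary matrix is its transpose, and $\bw$ is real. So the elements $G_4=(G_2')^{\mathsf T}$ and $G_5=(G_1')^{\mathsf T}$ of $\mathcal G$ satisfy $G_5G_4F_{N_3,p\alpha}z\approx\bw$. They commute with $U$, and therefore $G_5G_4G_3G_2G_1\bw\approx U\bw$.
\end{proof}

\section{Controls of polynomial size}\label{sec_poly}

This section shows that Theorem \ref{th_eleven} requires controls of very large size. It also determines the order of the number of steps when the size is polynomial.

\begin{theorem}\label{th_poly}
There is an absolute constant $C$ such that the following holds for all $M\geq2$.
\begin{enumerate}
\item[(i)] The controls with $J$ potentials, $r$ steps and size at most $R$ realize within $1/2$ at most $(JrRM)^{CJr}$ permutations of $\{1,\dots,M\}$.
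\item[(ii)] Let $\varepsilon,\kappa\in(0,1]$. Every permutation of $\{1,\dots,M\}$ is realized within $\varepsilon$ by a $\kappa$-admissible control with one potential, at most $4M$ steps and size at most $(M/(\varepsilon\kappa))^C$.
\end{enumerate}
\end{theorem}

Recall that $M!\geq M^{M/2}$. By (i), if $R\leq M^b$ and $Jr\leq M/(4C(b+2))$, then at most $\sqrt{M!}$ of the $M!$ permutations are realized. Likewise, for $J=1$, $r=11$ and $M$ large, all permutations but at most $\sqrt{M!}$ require a size of at least $(M!)^c$, with $c>0$ absolute.

\subsection{The lower bound}

\begin{proof}[Proof of (i)]
A control is determined by its durations and its nodal values. These are $r+(r+1)(J+1)\leq5Jr$ numbers in $[0,R]$. We divide this parameter cube into cubes of side at most $d=(JrRM)^{-C_0}$, with $C_0$ a large absolute constant. By \eqref{stab}, two controls of size at most $R$ in the same small cube satisfy $\|\Gamma w_k-\widetilde\Gamma w_k\|\leq1/4$ for all $k\leq M$.

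Unimodular multiples of two distinct modes are at distance $\sqrt2>\frac12+\frac14+\frac12$. Hence the two controls cannot realize different permutations. It remains to observe that $(JrRM)^{CJr}$ small cubes are enough.
\end{proof}

\subsection{A sorting strategy}

\begin{proof}[Proof of (ii)]
{\bf 1) Good positions.} Set $K=M(2M+1)$ and $g=(2K+2)^{-3}$. We call $a\in(0,1)$ \emph{good} if $\operatorname{dist}(na,\Z)\geq g$ for $1\leq n\leq K+1$. The other points have measure at most $2g(K+1)$. For $1\leq q\leq K$, the interval
$$\mathcal I_q=\{a:\ q+\tfrac12<1/a<q+1\}$$
has length at least $1/(2(K+1)^2)$, so it contains a good point.

Let $a$ be a good point of one of these intervals. The Dirichlet modes of $(0,a)$ and of $(a,1)$, extended by zero, have wave numbers $\pi m/a$ and $\pi n/(1-a)$. For $q\leq K+1$, exactly $\lfloor qa\rfloor+\lfloor q(1-a)\rfloor=q-1$ of these numbers lie below $\pi q$, and none is closer than $\pi g$ to it. Thus, for $q\leq K$, exactly one of them lies in $(\pi q,\pi(q+1))$. We call it $k_q$, and we say that its normalized mode $u_q$ has \emph{rank} $q$. By the min-max principle, for every $\eta\geq0$,
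\begin{equation}\label{gap}
\nu_q\leq\lambda_q(\eta)\leq k_q^2\leq\nu_{q+1}-g,\qquad q\leq K.
\end{equation}

\smallskip\noindent
{\bf 2) One cycle.} Let $a,a'$ be two such good points. We raise the strength from $0$ to $\eta\geq1$ at $a$ in time $\tau$, move to $a'$ at speed $v\leq1$, and lower the strength to $0$ in time $\tau$.

If $u$ vanishes at $0$, $a$, $1$ and is smooth on both sides of $a$, then
\begin{equation}\label{lift}
u^\sharp=u+\frac{[u']}{\eta}\,\frac{x(1-x)}{a(1-a)}
\end{equation}
belongs to the domain of $H$. We have $\|u_q^\sharp-u_q\|+\|(H-k_q^2)u_q^\sharp\|\leq K^C/\eta$. By \eqref{gap}, the eigenvalues other than $\lambda_q$ are at distance at least $g$ from $k_q^2$. So $u_q$ is within $K^C/\eta$ of $\pm\phi_q(\eta)$. By Lemma \ref{le_adia} and \eqref{gap}, the first ramp sends $w_q$ to $u_q$, up to a phase and an error $K^C/\eta+(K\eta)^C/\tau$. The last ramp does the converse at $a'$.

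During the motion, each well has an affine length $b(t)$. With $y=x$ or $y=1-x$, the functions
$$\sqrt{\frac2b}\,\exp\Big(\frac{ib'y^2}{4b}-in^2\pi^2\int_0^t b^{-2}\Big)\sin\Big(\frac{n\pi y}b\Big),\qquad0<y<b,$$
solve the free equation \cite{DR}. We extend them by zero and correct them as in \eqref{lift}. For $n\leq K$, the residual is at most $K^C/\eta$. By Lemma \ref{le_comp}, the $n$-th mode of each well goes to the $n$-th mode of the same well, up to a phase and an error $v+K^C/(\eta v)$.

Altogether, the cycle acts on the indices of the free modes by
\begin{equation}\label{beatty}
\lfloor m/a\rfloor\mapsto\lfloor m/a'\rfloor,\qquad\lfloor n/(1-a)\rfloor\mapsto\lfloor n/(1-a')\rfloor,
\end{equation}
whenever the initial and the final index are at most $K$. This holds up to phases, with an error at most
\begin{equation}\label{err}
v+K^C/(\eta v)+(K\eta)^C/\tau.
\end{equation}

\smallskip\noindent
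{\bf 3) Sorting.} We follow the indices $1,\dots,M$ through $M$ maps of the form \eqref{beatty}. Assume that, after $j-1$ of them, $\sigma^{-1}(i)$ has been sent to $i$ for every $i<j$, and that the $M$ images are distinct and at most $M(2j-1)$. Let $q\geq j$ be the image of $\sigma^{-1}(j)$. Choose good points $a\in\mathcal I_q$ and $a'\in\mathcal I_j$, with $a=a'$ if $q=j$. Then $a\leq a'$.

The case $m=1$ of \eqref{beatty} sends $q$ to $j$. For $n<j$, both $n/(1-a)$ and $n/(1-a')$ lie in $(n,n+1)$, so the index $n$ is fixed. The ranks of the left modes do not increase. Those of the right modes are multiplied by at most
$$\frac1{1-a'}\leq\frac{2j+1}{2j-1}.$$
Thus the images are at most $M(2j+1)\leq K$, and they remain distinct. After $M$ cycles, each $k$ has been sent to $\sigma(k)$.

Between two cycles, one more step with $\eta=0$ brings the potential to its next position at speed $v$. This only changes phases. We take $v=\kappa\varepsilon/(3M)$. We then take $\eta$, and finally $\tau$, to be large enough fixed powers of $M/(\varepsilon\kappa)$. In this way \eqref{err} is at most $\varepsilon/M$ and $\eta/\tau\leq\kappa$. The errors add up by unitarity.
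\end{proof}

\section{Comments}\label{sec_com}

The controls of Theorem \ref{th_eleven} depend on seventeen real numbers: eleven durations, five strengths and the distance $\delta$ to the endpoints. The proof gives no explicit bound on their size, and the target is encoded in very finely tuned durations. They do not have the robustness of the quasi-adiabatic controls of \cite{CD,DJT}. The controls of Theorem \ref{th_poly}(ii), on the other hand, need no tuning of phases.

We do not claim that eleven is the least possible number of steps. The bound $Jr\geq cM$ is shown to be attained for $J=1$. We have not proved that it is attained when $J$ grows with $M$, and we have not determined the optimal number of steps for sizes between the two regimes considered here.

\begin{thebibliography}{99}

\bibitem{BLP} A. Balmaseda, D. Lonigro, J. M. P\'erez-Pardo, \emph{Global approximate controllability of quantum systems by form perturbations and applications}, arXiv:2402.02955.

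\bibitem{BCCS} U. Boscain, M. Caponigro, T. Chambrion, M. Sigalotti, \emph{A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule}, Comm. Math. Phys. 311 (2012).

\bibitem{Br} O. Bryngdahl, \emph{Geometrical transformations in optics}, J. Opt. Soc. Am. 64 (1974).

\bibitem{BDR} R. Buffe, A. Duca, T. Robert, \emph{Low-regularity evolution and control for the nonlinear Schr\"odinger equation with singular bilinear interactions}, arXiv:2611.33122.

\bibitem{CD} C. Castro, A. Duca, \emph{Achieving energy permutation of modes in the Schr\"odinger equation with moving Dirac potentials}, arXiv:2107.03929.

\bibitem{DR} S. W. Doescher, M. H. Rice, \emph{Infinite square-well potential with a moving wall}, Amer. J. Phys. 37 (1969).

\bibitem{DJT} A. Duca, R. Joly, D. Turaev, \emph{Permuting quantum eigenmodes by a quasi-adiabatic motion of a potential wall}, arXiv:1912.07425.

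\bibitem{GQ} V. Girouard, N. Quesada, \emph{Near-optimal decomposition of unitary matrices using phase masks and the discrete Fourier transform}, arXiv:2508.20010.

\bibitem{KMT} S. Kasumie, M. Miyamoto, A. Tanaka, \emph{Adiabatic excitation of a confined particle in one dimension with a variable infinitely sharp wall}, arXiv:1510.07854.

\bibitem{Ka} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.

\bibitem{Lo} D. Lonigro, \emph{Rank-one quantum control in infinite dimensions with application to closed waveguides}, arXiv:2612.48969.

\bibitem{LLM} V. J. L\'opez-Pastor, J. S. Lundeen, F. Marquardt, \emph{Arbitrary optical wave evolution with Fourier transforms and phase masks}, arXiv:1912.04721.

\bibitem{NSY} B. Nehoran, J. Slote, H. Yuen, \emph{All unitaries have constant depth quantum circuits}, arXiv:2609.40351.

\bibitem{SZ} R. Salem, A. Zygmund, \emph{Some properties of trigonometric series whose terms have random signs}, Acta Math. 91 (1954).

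\bibitem{Tu} D. Turaev, \emph{Exponential energy growth due to slow parameter oscillations in quantum mechanical systems}, Phys. Rev. E 93 (2016).

\bibitem{Vi} C. Villani, \emph{Topics in Optimal Transportation}, Amer. Math. Soc., 2003.

\bibitem{YZZ} P. Yuan, W. Zi, S. Zhang, \emph{Exact unitary synthesis: simultaneously optimal in size and depth-ancilla tradeoff}, arXiv:2610.07010.

\end{thebibliography}

\end{document}
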